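# Comparison of demands in a non-smooth hydrothermal problem: a staircase formula

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Hydrothermal optimization; Pumped storage; Rearrangement inequalities

**Abstract.** We ask when one demand is cheaper to serve than another, whatever the hydrothermal system. The systems considered have a convex fuel cost and hydraulically independent plants, with limits on power and total discharge but not on reservoir level. The plants satisfy a monotonicity condition, which holds for the variable-head pumped-storage model of Bayón, Grau, Ruiz and Suárez and cannot be dropped. Although the problem is not convex, the supremum of the cost difference over these systems is given exactly by comparing the energies that the two demands have above a rising staircase. When power is linear in the discharge in each operating zone, a conventional plant contributes one step and a pumped plant two. It follows that, for a given load-duration curve, the increasing demand is the cheapest and the decreasing one the costliest. For stepwise demands, the latter cost can be guaranteed without a forecast of the order.

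## 1. Introduction

This paper is concerned with the dependence of the optimal fuel cost on the demand. Bayón, Grau, Ruiz and Suárez [1] studied a thermal plant with cost $\Psi$ that shares a demand $P_d$ with a pumped-storage plant:

$$\min_z\int_0^T\Psi[P_d(t)-H(t,z,z')]\,dt,\qquad z(0)=0,\quad z(T)=b,\quad H_{\min}\le H\le\min\{H_{\max},P_d(t)\}.\tag{1.1}$$

Here $z(t)$ is the discharged volume and $H$ is the hydraulic power. Their model plant, with stored volume $x=S_0+it-z$, is

$$H=Bxz'\quad\text{if } z'>0,\qquad H=Mz'\quad\text{if } z'\le0.\tag{1.2}$$

Writing $L$ for the integrand in (1.1), they used the coordination function

$$\mathbb Y_q(t)=-L_{z'}(t,q,q')\exp\Big[-\int_0^t H_z/H_{z'}\,ds\Big],$$

and its lateral versions $\mathbb Y^\pm_q$, to obtain a necessary condition that includes the following.

**Theorem 1** ([1]). *Under the hypotheses of [1], a solution $q$ of (1.1) admits a constant $K>0$ such that $\mathbb Y_q=K$ where $q'\neq0$ and no power limit is reached, and $\mathbb Y^+_q\le K\le\mathbb Y^-_q$ where $q'=0$.*

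They also showed that, without power limits, a shut-down interval separates pumping from generation.

These results concern one given demand. We shall compare the optimal costs $V(P)$ and $V(Q)$ of two demands. Denote the energy of $P$ above a function $\ell$ by

$$E(P,\ell):=\int_0^T(P(t)-\ell(t))^+dt.$$

For a purely thermal system the comparison is classical.

**Theorem 2** ([2,3]). *The inequality $\int\Psi(P)\le\int\Psi(Q)$ holds for all convex nondecreasing $\Psi$ if and only if $E(P,\ell)\le E(Q,\ell)$ for every constant $\ell$.*

Tests of this kind also describe flexible loads and fleets of ideal stores [4,5]. They depend only on the load-duration curve $y\mapsto|\{P>y\}|$, as does the optimal cost with fixed-head plants. With the plant (1.2), however, the order of the demand matters. The inequalities of Lorentz [6] and Tchen [7], and the directionally convex order [3], treat order-dependent functionals of the form $\int g(t,P(t))dt$, but $V$ is not given in that form. Nor is it convex in the demand (Section 5). Convex reformulations are known for some stores of constant efficiency [8], and level-dependent efficiency has been treated by dynamic programming [9]. We know of no counterpart of Theorem 2 for variable-head plants.

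We shall obtain one, in an exact quantitative form, for independent plants without level constraints that satisfy hypotheses (A1) and (A2) below. The constants $\ell$ are replaced by rising staircases. We then determine the cheapest and costliest orders of a demand, give two algorithms, and apply the results to (1.2).

The proof deforms one demand into the other by time-sharing. It uses the classical ideas of relaxed controls and the envelope theorem [10]. It is also related to the commutation of Hamilton–Jacobi semigroups [11], where a vanishing Poisson bracket makes the order irrelevant.

## 2. Statement and resolution of the problem

We take as control the power $u=H\in[-d,c]$, where $d\ge0$ and $c>0$, and solve for the rate of discharge:

$$z'=\phi(t,z,u)=\int_0^u\kappa(t,z,s)\,ds,\qquad z(0)=0.$$

Thus $\kappa=1/H_{z'}$ is the marginal water rate at power $s$. Our hypotheses are:

**(A1)** $\kappa$ is positive, nondecreasing in $s$, and $C^1$ in $(t,z)$ for each $s$. The functions $\kappa,\kappa_t,\kappa_z$ are bounded.

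**(A2)** For all $s,u\in[-d,c]$, omitting the arguments $(t,z)$,

$$\omega(s,u):=\phi_z(u)-\frac{\kappa_t(s)+\kappa_z(s)\phi(u)}{\kappa(s)}\ \ge0.$$

The first makes $H$ concave in $z'$ and allows a kink at $z'=0$. The second will imply that the marginal cost of hydraulic power does not increase with time. By the comparison theorem for scalar equations, $z$ is monotone in $u$. The hypotheses are therefore needed only near the strip between the trajectories of $u\equiv-d$ and $u\equiv c$.

A plant has $k$ *segments* if $[-d,c]$ splits into $k$ intervals on each of which $\kappa$ is independent of $s$. If no finite splitting exists, we put $k=\infty$.

The main examples are the *head-curve plants*

$$H=a^+(x)z'\quad(z'\ge0),\qquad H=a^-(x)z'\quad(z'<0),\qquad x=S_0+it-z,$$

where $i\ge0$, the functions $0<a^+\le a^-$ are $C^1$, and both $a^-$ and the round-trip efficiency $a^+/a^-$ are nondecreasing. Let $\alpha_s=(\log a^\pm)'$ according to the sign of $s$. Then $\alpha_s$ is nonnegative and nondecreasing in $s$, so

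$$\omega(s,u)=i\alpha_s+(\alpha_u-\alpha_s)\phi(u)\ge0.\tag{2.1}$$

Such a plant has one segment if it is *conventional* ($d=0$) and two if it is *pumped* ($d>0$). The model (1.2) is included as long as $0<Bx<M$.

A *system* consists of finitely many plants, volumes $b_j$, and a convex nondecreasing cost $\Psi$ with slope at most $\Lambda$. We take $\Psi$ constant on $(-\infty,0]$. A *demand* is a bounded measurable function $P\ge0$. Only a bounded range of thermal power is used, so quadratic costs are allowed. We define

$$V(P):=\min\Big\{\int_0^T\Psi\Big(P-\sum_ju_j\Big)dt\ :\ u_j\text{ measurable},\ -d_j\le u_j\le c_j,\ z_j(T)\le b_j\Big\}.\tag{2.2}$$

The admissible set does not depend on $P$ and is assumed nonempty. That the minimum is attained is shown in Step 1 below.

For one plant, $V(P)$ is the value of (1.1) over Lipschitz functions whenever (1.1) is feasible. Indeed, replacing $u$ by $\min\{u,P\}$ preserves the cost and uses no more water. Moving this control linearly towards $\min\{c,P\}$ does not raise the cost and, by continuity, reaches $z(T)=b$.

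**Definition 1.** Let $\mathcal S_k$ be the set of nondecreasing step functions on $[0,T]$ with at most $k$ jumps, and let $\mathcal S_\infty$ be the set of bounded nondecreasing functions. For two demands $P,Q$ we put

$$D(\ell):=E(P,\ell)-E(Q,\ell),\qquad \Delta_k(P,Q):=\sup_{\ell\in\mathcal S_k}D(\ell).$$

Clearly $0\le\Delta_0\le\Delta_1\le\cdots$, and $\Delta_k\to\Delta_\infty$ by uniform approximation.

**Theorem 3.** *Let $P,Q$ be demands.*

*(i) If the plants of a system satisfy (A1) and (A2) and have $k\le\infty$ segments in all, then*

$$V(P)-V(Q)\le\Lambda\,\Delta_k(P,Q).$$

*(ii) If moreover $k<\infty$ and $\omega(s,u)\le\omega_r$ whenever $s$ lies in the $r$th segment, then*

$$V(P)-V(Q)\le\Lambda\,[\Delta_0+\varepsilon(\Delta_k-\Delta_0)],\qquad \varepsilon=\min\Big\{1,\ T\sum_r\omega_r\Big\}.$$

*(iii) Over all systems with $n$ pumped and $m$ conventional head-curve plants, and with slope of $\Psi$ at most $\Lambda$,*

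$$\sup\,[V(P)-V(Q)]=\Lambda\,\Delta_{2n+m}(P,Q).$$

**Proof.** (i) *Step 1: a problem that serves both demands.* Fix $R>0$. For $\theta\in[0,1]$, give each plant two controls $u_j,w_j\in[-d_j,c_j]$ and the dynamics

$$z_j'=\theta\phi_j(t,z_j,u_j)+(1-\theta)\phi_j(t,z_j,w_j),\qquad z_j(0)=0.$$

These trajectories remain in the strips described above. Let $W(\theta)$ be the minimum, with free end point, of

$$J(\theta;u,w)=\int_0^T\Big[\theta\Psi\Big(P-\sum u_j\Big)+(1-\theta)\Psi\Big(Q-\sum w_j\Big)\Big]dt+R\sum_j\big((z_j(T)-b_j)^+\big)^2.$$

To see that it exists, adjoin a cost variable whose derivative may take any value between the integrand and a fixed upper bound. The dynamics are linear in the rates $\phi_j(u_j)$ and $\phi_j(w_j)$. The integrand is convex in these rates, since each $H_j$ is concave in $z_j'$ and $\Psi$ is convex and nondecreasing. The velocity sets are thus convex, compact, uniformly bounded, measurable in $t$ and continuous in $z$. By Filippov's theorem [12], the set of attainable pairs $(z(T),\text{cost})$ is compact.

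Hence $W(\theta)$ and (2.2) are attained. Furthermore, $W(1)\le V(P)$. As $R\to\infty$, any limit of optimal pairs for $\theta=1$ is attainable and satisfies $z_j(T)\le b_j$, so its cost is at least $V(P)$. The same argument applies at $\theta=0$, and therefore

$$W(1)\to V(P),\qquad W(0)\to V(Q)\qquad(R\to\infty).\tag{2.3}$$

*Step 2: the derivative of $W$.* For fixed controls, $J$ is $C^1$ in $\theta$, with a derivative bounded independently of the controls. Thus $W$ is Lipschitz.

Let $W$ be differentiable at $\theta\in(0,1)$ and let $(u,w)$ be optimal there. The function $J(\cdot\,;u,w)-W$ has a minimum at $\theta$, so $W'(\theta)=\partial_\theta J$. Define the adjoint variables by

$$\lambda_j'=-\lambda_j\,[\theta\phi_{j,z}(u_j)+(1-\theta)\phi_{j,z}(w_j)],\qquad\lambda_j(T)=2R(z_j(T)-b_j)^+.$$

Then $\lambda_j\ge0$, and the variational equation gives

$$(\lambda_j\,\partial_\theta z_j)'=\lambda_j[\phi_j(u_j)-\phi_j(w_j)].$$

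Consequently,

$$\partial_\theta J=\int_0^T\Big[\Psi\Big(P-\sum u_j\Big)+\sum\lambda_j\phi_j(u_j)\Big]dt-\int_0^T\Big[\Psi\Big(Q-\sum w_j\Big)+\sum\lambda_j\phi_j(w_j)\Big]dt.$$

Pontryagin's principle for a free end point [12] states that, for almost every $t$, the pair $(u(t),w(t))$ minimizes $\theta$ times the first bracket plus $1-\theta$ times the second. Each bracket is therefore minimized separately. Put

$$\pi_j(t,s):=\lambda_j(t)\kappa_j(t,z_j(t),s),$$

$$g(t,y):=\min_{-d_j\le v_j\le c_j}\Big\{\Psi\Big(y-\sum v_j\Big)+\sum_j\int_0^{v_j}\pi_j(t,s)\,ds\Big\}.$$

We have shown that

$$W'(\theta)=\int_0^T[g(t,P(t))-g(t,Q(t))]\,dt.\tag{2.4}$$

*Step 3: the marginal costs fall.* The function $\pi_j$ is the marginal cost of the power of plant $j$. In the setting of Theorem 1, the equation $\mathbb Y_q=K$ reads $\Psi'=\pi$. Differentiating and using (A2), we obtain for each $s$

$$\partial_t\pi_j(t,s)=-[\theta\omega_j(s,u_j)+(1-\theta)\omega_j(s,w_j)]\,\pi_j(t,s)\le0.\tag{2.5}$$

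For a price $p\in(0,\Lambda)$ define

$$\gamma(p):=\sup\{y:\Psi'_-(y)\le p\}\in[0,\infty],\qquad \sigma_j(t,p):=-d_j+\big|\{s\in[-d_j,c_j]:\pi_j(t,s)\le p\}\big|,$$

$$\ell_p(t):=\gamma(p)+\sum_j\sigma_j(t,p).$$

By (2.5), the sets in the definition of $\sigma_j$ grow with $t$. A segment enters its set all at once and never leaves it. Hence $\ell_p\in\mathcal S_k$, unless $\ell_p\equiv\infty$, in which case $D(\ell_p)=0$.

*Step 4: decomposition by price.* Fix $t$ and a point $y$ at which the convex function $g(t,\cdot)$ is differentiable. Let $v$ attain $g(t,y)$. By the optimality condition for this convex problem, there is $\xi\in\partial\Psi(y-\sum v_j)$ such that each $v_j$ minimizes $\int_0^{v_j}(\pi_j-\xi)\,ds$ over $[-d_j,c_j]$. Adding these inequalities to the subgradient inequality for $\Psi$ shows that $\xi$ is a subgradient of $g(t,\cdot)$ at $y$. So $\xi=g_y(t,y)\in[0,\Lambda]$.

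Since $\pi_j$ is nondecreasing in $s$, there are two cases.

(a) If $\xi>p$, then $y-\sum v_j\ge\gamma(p)$. Also $\pi_j-\xi<0$ to the left of $\sigma_j$, so $v_j\ge\sigma_j$. Thus $y\ge\ell_p(t)$.

(b) If $\xi\le p$, then $y-\sum v_j\le\gamma(p)$. Also $\pi_j-\xi>0$ to the right of $\sigma_j$, so $v_j\le\sigma_j$. Thus $y\le\ell_p(t)$.

For almost every $y$, therefore, $g_y(t,y)>p$ if and only if $y>\ell_p(t)$. Integrating in $y$ and $p$ gives

$$g(t,P(t))-g(t,Q(t))=\int_0^\Lambda\big[(P(t)-\ell_p(t))^+-(Q(t)-\ell_p(t))^+\big]dp.$$

With (2.4), this yields

$$W'(\theta)=\int_0^\Lambda D(\ell_p)\,dp\le\Lambda\Delta_k.\tag{2.6}$$

Integrating over $\theta$ and using (2.3) proves (i).

(ii) Let $\pi_r(t)$ be the marginal cost on the $r$th segment. The function $\ell_p$ is constant unless $\pi_r(T)\le p<\pi_r(0)$ for some $r$. By (2.5), $\pi_r(T)\ge e^{-\omega_rT}\pi_r(0)$. These prices therefore occupy a subset of $(0,\Lambda)$ of measure at most $\Lambda\varepsilon$. At all other prices $D(\ell_p)\le\Delta_0$. We insert this in (2.6) and conclude as before.

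(iii) By (i), only the lower bound remains, and we may take $\Lambda=1$. Let $k=2n+m$ and $\ell\in\mathcal S_k$. Replacing $\ell$ by $\ell^+$ does not change $D$, and $D$ is continuous in $L^1$. We may thus assume that $\ell\ge0$ has exactly $k$ positive jumps, at distinct interior times.

Assign two jumps to each pumped plant. Call their times $t'<t''$, and take their heights as $d$ and $c$ respectively. Assign one jump, of height $c$ at time $t''$, to each conventional plant, and put $d=0$, $t'=t''/2$. For each plant consider the schedule

$$u^*=-d\ \text{ on }[0,t'),\qquad u^*=0\ \text{ on }[t',t''),\qquad u^*=c\ \text{ on }[t'',T].$$

Then $\ell=y_0+\sum u_j^*$ with $y_0=\ell(0)+\sum d_j\ge0$. We shall construct head curves for which no admissible control appreciably exceeds $u^*$.

For small $\delta>0$, let $\chi_\tau(x)$ be $C^1$ and nonincreasing, equal to $1$ for $x\le1+\tau-\delta$ and to $\delta$ for $x\ge1+\tau+\delta$. Take $S_0=i=1$ and

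$$\frac1{a^-}=\rho\,\chi_{t'},\qquad\frac1{a^+}=\frac{2\rho}{\delta}\,\chi_{t'}\chi_{t''},$$

where $\rho>0$ is so small that $|z|\le\delta$ for every control. Both $a^-$ and $a^+/a^-=\delta/(2\chi_{t''})\le1/2$ are nondecreasing, so this is a head-curve plant. Except within $2\delta$ of $t'$ or $t''$, every trajectory has the following water rates:

| | $t<t'$ | $t'<t<t''$ | $t>t''$ |
|---|---|---|---|
| $1/(\rho a^-)$ | $1$ | $\delta$ | $\delta$ |
| $1/(\rho a^+)$ | $2/\delta$ | $2$ | $2\delta$ |

Let $b$ be the volume discharged by $u^*$. Since $1/(\rho a^+)\le2$ near $t''$, we have $b/\rho\le-d\,t'+O(\delta)$.

For an arbitrary control, $z'/\rho$ is at least $-d+(u-u^*)^+$ in the first column and at least $(u-u^*)^+-\delta d$ in the other two. It is at least $-d$ on the exceptional set, which has measure $8\delta$. Hence

$$z(T)/\rho\ge-d\,t'+\int_0^T(u-u^*)^+dt-O(\delta).$$

Every admissible control therefore satisfies $\int(u-u^*)^+=O(\delta)$, and $u^*$ itself is admissible. With $\Psi(y)=(y-y_0)^+$ we obtain

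$$E(P,\ell)-O(\delta)\le V(P)\le E(P,\ell),$$

and likewise for $Q$. Thus $V(P)-V(Q)\to D(\ell)$ as $\delta\to0$. $\square$

A pumped plant contributes one step when it stops pumping and another when it starts generating. The time between them is its shut-down interval. The extremal head curves are steep, and we do not claim equality within the particular family (1.2).

**Corollary 1.** *The inequality $V(P)\le V(Q)$ holds for every system with $n$ pumped and $m$ conventional head-curve plants if and only if*

$$E(P,\ell)\le E(Q,\ell)\qquad\forall\ell\in\mathcal S_{2n+m}.$$

*Different values of $2n+m$ give different orders on demands.*

**Proof.** The first assertion follows from Theorem 3(iii). For the second, we construct demands with $\Delta_k=0<\Delta_{k+1}$. Rescale time so that $T=3k+2$. Put $(P,Q)=(k+1,k+2)$ on $[0,k)$, and divide the rest into consecutive intervals $I_1,\dots,I_{k+1}$ of length 2. Put $(P,Q)=(j,j-1)$ on the first half of $I_j$ and $(P,Q)=(j-1,j)$ on the second.

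Each $I_j$ contributes at most 1 to $D(\ell)$. It contributes 0 if $\ell$ has no jump in its interior, or if $\ell\ge k+1$ on it. The contribution of $[0,k)$ is never positive. It equals $-k$ as soon as some $I_j$ contributes, because then $\ell<k+1$ on $[0,k)$. Hence $\Delta_k=0$.

The staircase that starts at 0 and rises by 1 at the midpoint of every $I_j$ has $D(\ell)=1$. $\square$

## 3. The order of the demand

We now consider demands that share a load-duration curve. Let $P^\uparrow$ and $P^\downarrow$ be the nondecreasing and nonincreasing rearrangements of $P$. Write

$$\mu_P(t,y):=|\{\tau\le t:P(\tau)>y\}|$$

for the load-duration curve of the period $[0,t]$.

**Theorem 4.** *Consider systems whose plants satisfy (A1) and (A2).*

*(i) Let $P,Q$ have the same load-duration curve. Then $V(P)\le V(Q)$ for all these systems if and only if $\mu_P\le\mu_Q$ everywhere.*

*(ii) For each system, the optimal costs of the rearrangements of $P$ fill exactly the interval*

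$$[V(P^\uparrow),\,V(P^\downarrow)].$$

*(iii) If $\bar P$ is a median of $P$, the supremum of the length of this interval over the systems with a given $\Lambda$ is $\Lambda\int_0^T|P-\bar P|\,dt$.*

**Proof.** (i) Let $G=\mu_P-\mu_Q$. For nondecreasing $\ell$, the set $\{\ell<y\}$ is an initial interval, of length $\tau(y)$ say. By Fubini's theorem,

$$D(\ell)=\int_{\mathbb R}G(\tau(y),y)\,dy.\tag{3.1}$$

If $G\le0$, then $\Delta_\infty=0$ and Theorem 3(i) applies.

Conversely, Theorem 3(iii) gives $\Delta_1=0$. Since $G(0,\cdot)=G(T,\cdot)=0$, a single jump from $y_1$ to $y_2$ at time $t$ yields $\int_{y_1}^{y_2}G(t,y)\,dy\le0$. Right continuity in $y$ gives $G\le0$.

(ii) Put $\mu=\mu_P(T,y)$. Every rearrangement $Q$ of $P$ satisfies

$$\mu_{P^\uparrow}=(t-T+\mu)^+\le\mu_Q\le\min\{t,\mu\}=\mu_{P^\downarrow},$$

so its cost lies in the interval. Now reverse $P^\uparrow$ on $[0,\tau]$, and let $\tau$ run from $0$ to $T$. This is an $L^1$-continuous path of rearrangements from $P^\uparrow$ to $P^\downarrow$. As $V$ is $\Lambda$-Lipschitz in $L^1$, all intermediate values occur.

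(iii) For the pair $(P^\downarrow,P^\uparrow)$ we have $G(t,y)\le\min\{\mu,T-\mu\}$, with equality at $t=T/2$. By (3.1), a single jump from $0$ to $\sup P$ at $T/2$ is optimal. Thus, for $1\le k\le\infty$,

$$\Delta_k(P^\downarrow,P^\uparrow)=\int\min\{\mu,T-\mu\}\,dy=\int_0^T|P-\bar P|\,dt.$$

Theorem 3 completes the proof. $\square$

The next result shows that (A2) is necessary, up to null sets of $s$, for the staircase inequality to hold from every starting point.

**Theorem 5.** *Let a plant satisfy (A1). Suppose that, at an attainable point $(t_0,z_0)$ with $t_0<T$ and for some $u$, we have $\omega(s,u)<0$ on a set of $s$ of positive measure. Then, for the plant started at $(t_0,z_0)$, there are a horizon, a volume $b$, a cost $\Psi$ and demands $P,Q$ such that $\Delta_\infty(P,Q)=0$ but $V(P)>V(Q)$.*

**Proof.** By Lebesgue's differentiation theorem, there are $s_1<s_2$ with $\int_{s_1}^{s_2}\kappa\,\omega\,ds<0$ at $(t_0,z_0)$. Run the plant at the constant power $u$, and let $\lambda>0$ solve $\lambda'=-\lambda\phi_z(u)$. The function

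$$f(t)=\lambda(t)[\phi(t,z(t),s_2)-\phi(t,z(t),s_1)]$$

has $f'(t_0)=-\lambda(t_0)\int_{s_1}^{s_2}\kappa\,\omega\,ds>0$. Choose $t_1>t_0$ with $f(t_1)>f(t_0)$, and normalize $\lambda(t_1)=1$.

Let $u^{12}$ equal $s_1$ on $[t_0,t_0+\delta]$, $s_2$ on $[t_1-\delta,t_1]$, and $u$ in between. Define $u^{21}$ by exchanging $s_1$ and $s_2$. The needle-variation formula gives, for small $\delta$,

$$z^{12}(t_1)-z^{21}(t_1)=\delta[f(t_1)-f(t_0)]+o(\delta)>0.$$

On $[t_0,t_1]$ take

$$P=d+u^{12},\qquad Q=d+u^{21},\qquad \Psi(y)=(y-d)^+,\qquad b=z^{21}(t_1).$$

Then $\mu_P\le\mu_Q$, so $\Delta_\infty(P,Q)=0$ by (3.1). Clearly $V(Q)=0$. Serving $P$ at zero cost requires a control at least $u^{12}$, which discharges more than $b$. Since the minimum is attained, $V(P)>0$. $\square$

## 4. Algorithms

In this section the demands are constant on each of $N$ equal periods.

### Calculation of $\Delta_k$

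Let $y_1<\dots<y_L$, with $L\le2N$, be the values taken by $P$ and $Q$. It suffices to consider staircases that take these values and jump between periods.

To see this, first truncate $\ell$ to $[y_1,y_L]$, which leaves $D$ unchanged. Round each of its values without bias to a neighbouring $y_a$, using one common uniform random variable. This rounding is monotone and adds no jumps. It preserves the mean of $D$, because the integrand is affine in $\ell$ between consecutive $y_a$. The jump times are then rounded to the grid in the same way, since $D$ is a sum of functions of the individual jump times, each affine on every period.

Let $e_\nu(a)$ be the contribution of period $\nu$ to $D$ when $\ell=y_a$. Starting from $\Gamma_0(a,r)=0$ for $r\geq0$, and with $\Gamma_\nu(a,-1)=-\infty$, compute

$$\Gamma_\nu(a,r)=e_\nu(a)+\max\Big\{\Gamma_{\nu-1}(a,r),\ \max_{a'<a}\Gamma_{\nu-1}(a',r-1)\Big\}.$$

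Here $\Gamma_\nu(a,r)$ is the best value over $\nu$ periods with final level $y_a$ and at most $r$ jumps. Hence $\Delta_k=\max_a\Gamma_N(a,k)$. With running maxima, the supremum in Theorem 3(iii) is obtained in $O((k+1)N^2)$ operations, without solving a control problem.

### Operation without a forecast

Suppose that the $N$ values of the demand are known but their order is not. Each value is revealed at the start of its period, at which time we proceed as follows.

*Stage I.* Form the demand that consists of the revealed value, followed by the unused values in decreasing order.

*Stage II.* Solve (2.2) for this demand on the remaining horizon, starting from the current volumes. Apply the solution for one period.

**Theorem 6.** *Under (A1) and (A2), this rule produces an admissible schedule of cost at most $V(P^\downarrow)$, whatever the order. No rule has a smaller worst-case cost, even if it knows the order in advance.*

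**Proof.** Let $C_\nu$ be the cost incurred in the first $\nu$ periods, plus the optimal cost of serving the unused values in decreasing order from the volumes then reached. Thus $C_0=V(P^\downarrow)$.

The hypotheses are pointwise, so Theorem 4(ii) applies on the remaining horizon. The plan chosen in Stage II therefore costs no more than the second term of $C_\nu$. After one period, the rest of that plan is admissible for the problem defining $C_{\nu+1}$. Hence feasibility is preserved and $C_{\nu+1}\le C_\nu$. The total cost is $C_N\le V(P^\downarrow)$.

Finally, no rule can do better than $V(P^\downarrow)$ when the order is decreasing. $\square$

## 5. Application to a pumped-storage plant

We first solve a small instance of (1.2) exactly. Take

$$B=1,\quad M=13,\quad S_0=10,\quad i=b=0,\quad T=2,\quad d=13,\quad c=10.5,\quad \Psi(y)=(y-13)^+.$$

Every trajectory has $\sqrt{58}\le x\le12$, so the hypotheses hold. We write a step function as the pair of its values on $[0,1)$ and $[1,2]$.

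For the demand $(0,\,23.5)$, the control $(-13,\,10.5)$ takes $x$ from 10 to 11 and back, at cost 0.

For the reversed demand, admissibility requires $x(1)\ge9$. Since $(x^2/2)'\le-u$, we have $\int_0^1u\le9.5$, so the cost is at least 1. The control $(9.5,\,-13)$ attains this value. By Theorem 4, the costs of all measurable rearrangements of this demand fill exactly $[0,1]$.

The demand $(13,\,13)$ also costs 0. Its average with $(0,\,23.5)$ has positive cost, because zero cost would require $u\ge(-6.5,\,5.25)$, and then $x(2)^2\le99.75<100$. Thus $V$ is not even quasi-convex in the demand.

We turn to the data of [1]: $T=24$ h, $S_0=203.904\times10^9$ m³, $i=101.952\times10^5$ m³/h, $BS_0\approx5.79\times10^{-5}$ MWh/m³, and $M/(BS_0)=1.04$ or $1.10$. Assume power limits $c,d\le1000$ MW. Every trajectory then satisfies

$$|z'|\le1.74\times10^7\ \text{m}^3/\text{h},\qquad 2.03\times10^{11}\le x\le2.05\times10^{11}\ \text{m}^3,$$

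and in particular $Bx<M$. By (2.1), $\omega\le1.36\times10^{-4}$ h⁻¹ on the generating segment and $\omega\le0.86\times10^{-4}$ h⁻¹ on the pumping segment. Hence $\varepsilon<0.0054$. Since $\Delta_0$ vanishes for rearrangements, Theorem 3(ii) and the proof of Theorem 4(iii) give, for every demand,

$$0\le V(P^\downarrow)-V(P^\uparrow)\le0.0054\,\Lambda\int_0^{24}|P-\bar P|\,dt.$$

For this large reservoir, the load-duration curve determines the optimal cost to within that error.

## 6. Conclusions and future perspectives

For independent head-curve plants without level constraints, we have determined exactly when one demand is no more costly than another in every system, and the largest amount by which this can fail. The test is that of Theorem 2, with one rising step added for each conventional plant and two for each pumped plant. It identifies the extreme orders of a load-duration curve and, for stepwise demands, shows that a forecast of the order does not improve the worst case.

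An upper limit on the reservoir can reverse these inequalities. Take $H=z'\in[0,2]$, $\Psi(y)=y^+$ and $T=b=2$, with a reservoir that is initially full and has unit inflow, so that $z(t)\ge t$. The demand $(2,0)$ then costs 0, whereas $(0,2)$ costs 1. Finding the costliest order for variable-head plants with such a limit, or for plants in cascade, remains open.

## References

[1] L. Bayón, J.M. Grau, M.M. Ruiz, P.M. Suárez, A constrained and non-smooth hydrothermal problem, Appl. Math. Comput. 209 (2009) 10–18.

[2] G.H. Hardy, J.E. Littlewood, G. Pólya, Some simple inequalities satisfied by convex functions, Messenger Math. 58 (1929) 145–152.

[3] A. Müller, D. Stoyan, Comparison Methods for Stochastic Models and Risks, Wiley, Chichester, 2002.

[4] A. Nayyar, M. Negrete-Pincetic, K. Poolla, P. Varaiya, Duration-differentiated energy services with a continuum of loads, IEEE Trans. Control Netw. Syst. 3 (2016) 182–191.

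[5] M.P. Evans, S.H. Tindemans, D. Angeli, A graphical measure of aggregate flexibility for energy-constrained distributed resources, IEEE Trans. Smart Grid 11 (2020) 106–117.

[6] G.G. Lorentz, An inequality for rearrangements, Amer. Math. Monthly 60 (1953) 176–179.

[7] A.H. Tchen, Inequalities for distributions with given marginals, Ann. Probab. 8 (1980) 814–827.

[8] F. Al Taha, E. Bitar, When are lossy energy storage optimization models convex?, arXiv:2403.14010, 2024.

[9] N. Zheng, J. Jaworski, B. Xu, Arbitraging variable efficiency energy storage using analytical stochastic dynamic programming, arXiv:2108.06000, 2021.

[10] P. Milgrom, I. Segal, Envelope theorems for arbitrary choice sets, Econometrica 70 (2002) 583–601.

[11] G. Barles, A. Tourin, Commutation properties of semigroups for first-order Hamilton–Jacobi equations and application to multi-time equations, Indiana Univ. Math. J. 50 (2001) 1523–1544.

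[12] R. Vinter, Optimal Control, Birkhäuser, Boston, 2000, Chapters 2 and 6.
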